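\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bR}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\MMD}{\mathbb D_k}
\newcommand{\pred}{\bP_n^{\mathrm{pred}}}
\newcommand{\tail}{\bar\Phi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\tr}{tr}

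\title{Fast Rates under Model Misspecification:\\ Sharp Tolerance Levels for Robust Bayesian Ambiguity Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally Robust Optimisation (DRO) certifies a decision when its ambiguity set contains the data-generating process (DGP). A Robust Bayesian Ambiguity Set is a Maximum Mean Discrepancy ball around the posterior bootstrap predictive. It is known to contain the DGP, with high probability, at radius $\Delta+O(n^{-1/2})$, where $\Delta$ is the distance from the DGP to the model. We show that the same set needs a smaller radius. For any misspecified model, with no convexity, smoothness or identifiability, radius $\Delta+O((1+\sqrt{d_n})/n)$ suffices at each fixed confidence level, where $d_n$ is the effective dimension of the kernel. The excess over $\Delta$ is $o(n^{-1/2})$ for every bounded kernel and every DGP. For the Gaussian kernel and light-tailed data it is $1/n$ up to logarithms. We also determine the price of confidence $1-\delta$, which is a term of order $1/(n\delta\log(1/\delta))$ in squared discrepancy. Lower bounds show that neither this term nor the factor $\sqrt{d_n}$ can be improved in general.
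\end{abstract}

\section{Introduction}

The radius of an ambiguity set, also called its tolerance level, decides how cautious a distributionally robust decision is. If it is too small, the set misses the data-generating process (DGP) and the worst-case risk may underestimate the true risk. If it is too large, the decision is driven by implausible distributions. It is therefore useful to know how small the radius can be while the set still covers the DGP.

\citet{DOD25} study this question for their Robust Bayesian Ambiguity Sets (RoBAS). These are balls in Maximum Mean Discrepancy (MMD) around the predictive of the Bayesian Nonparametric Learning (NPL) posterior. Their main guarantee, Theorem~3.6, gives coverage once the radius exceeds the misspecification level $\Delta$ by a term of order $n^{-1/2}$. Its proof bounds the error of the predictive by the average error of a single posterior draw.

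That step discards the benefit of mixing. If the posterior draws disagree, their mixture is closer to the DGP than a typical draw. If they agree, we show that they are unlikely to agree on a poor fit. Quantifying both effects gives our main result, Theorem~\ref{thm:main}. It concerns the same predictive and places no further condition on the model or the DGP. At a fixed confidence level, for a kernel bounded by one, it replaces $n^{-1/2}$ by
\[
\frac{\sqrt{d_n}}{n}+\min\Big\{\frac1{\sqrt n},\frac1{n\Delta}\Big\},
\]
where the effective dimension $d_n$ is at most $n$ and is always $o(n)$. Proposition~\ref{prop:lower} gives lower bounds that match the dependence on $d_n$ and the leading dependence on the confidence level.

\section{Background}

We observe $\xi_1,\dots,\xi_n$, independent with law $\bP^\star$ on $\Xi\subseteq\bR^D$, and we are given a model $\{\bP_\theta:\theta\in\Theta\}$. A decision $x$ incurs the cost $f_x(\xi)$. DRO minimises over $x$ the supremum of $\bE_{\bP}[f_x(\xi)]$ as $\bP$ ranges over an ambiguity set.

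\subsection{Maximum Mean Discrepancy}

Let $k$ be a bounded measurable kernel with separable reproducing kernel Hilbert space $\cH_k$ and feature map $\phi$. Write $\mu_\bP=\bE_{\bP}[\phi(\xi)]$. The MMD and the misspecification level are
\[
\MMD(\bP,\bQ)=\|\mu_\bP-\mu_\bQ\|,\qquad \Delta=\inf_{\theta\in\Theta}\MMD(\bP^\star,\bP_\theta).
\]
We denote by $\theta_k(\bQ)$ a minimiser of $\theta\mapsto\MMD(\bQ,\bP_\theta)$.

\subsection{Robust NPL Posterior}

NPL \citep{LWH18,FLH19} gives the DGP a Dirichlet process prior with concentration $\alpha\ge0$ and centre $\mathbb F$. A posterior draw has the form
\begin{equation}\label{eq:post}
\bQ=(1-\omega)\sum_{i=1}^n w_i\delta_{\xi_i}+\omega\tilde\bQ,\qquad w\sim\Dir(1,\dots,1),\quad \omega\sim\mathrm{Beta}(\alpha,n).
\end{equation}
Here $\tilde\bQ$ is a random probability measure, $\omega=0$ if $\alpha=0$, and $w$, $(\omega,\tilde\bQ)$ and the data are independent. The exact posterior corresponds to $\tilde\bQ\sim\mathrm{DP}(\alpha,\mathbb F)$. In the approximation analysed by \citet{DOD25}, $\tilde\bQ$ puts $\Dir(\alpha/\tau,\dots,\alpha/\tau)$ weights on $\tau$ draws from $\mathbb F$. We use only \eqref{eq:post}, so our results cover both.

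Let $\bE_*$ and $\Pr_*$ denote expectation and probability given the data. The MMD posterior bootstrap \citep{DKDB22} fits the model to each draw. Its predictive and the associated RoBAS are
\[
\pred=\bE_*[\bP_{\theta_k(\bQ)}],\qquad \mathcal B_\epsilon=\{\bP:\MMD(\bP,\pred)\le\epsilon\}.
\]

\subsection{Guarantees under Misspecification}

Bounds of the form $\Delta+O(n^{-1/2})$ are known for minimum MMD estimators \citep{BBDG19,CA22}, for MMD-Bayes \citep{CA20} and for draws from the MMD posterior bootstrap \citep{DKDB22}. For $|k|\le M$, the proof of Theorem~3.6 of \citet{DOD25} gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\MMD(\bP^\star,\pred)\le\bE_*[\MMD(\bP^\star,\bP_{\theta_k(\bQ)})]\le\Delta+O_M\Big(\sqrt{\frac{\log(e/\delta)}n}+\frac\alpha n\Big).
\end{equation}
We know of no faster rate for $\pred$ in this generality. The analyses of bootstrap predictives by \citet{Fus10} and \citet{LWH18} are asymptotic and concern the Kullback--Leibler risk in regular models.

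That mixing can beat selection is a classical idea. It underlies bagging \citep{Bre96} and the theory of aggregation, where mixtures over a finite dictionary reach excess risk of order $1/n$ and selectors cannot \citep{JRT08}. Several natural mixtures are known to be suboptimal in deviation \citep{Aud07,DRZ12,CLMQZ26}, while purpose-built procedures are optimal \citep{Aud07,DRZ12,Bel17}. These results concern other estimators. Dirichlet weights also behave differently: they never delete an observation, and we will see that they admit no distribution-free $1/n$ rate, even at constant confidence.

\section{Sharp Tolerance Levels for Robust Bayesian Ambiguity Sets}

All proofs omitted from this section are in Appendix~\ref{app:proofs}.

\subsection{Tolerance Level Guarantees}

We work under two assumptions.

\begin{assumption}\label{ass:min}
A minimiser $\theta_k(\bQ)$ exists for every probability measure $\bQ$ and is chosen measurably.
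\end{assumption}

\begin{assumption}\label{ass:bdd}
The kernel satisfies $|k|\le M$ for some $0<M<\infty$.
\end{assumption}

The first is what Assumption~3.4 of \citet{DOD25} is there to provide, and the second is their Assumption~3.5. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator $\Sigma$ of $\phi(\xi)$ under $\bP^\star$. The \emph{effective dimension} is
\[
d_n=\sum_{j\ge1}\min\{1,\,n\lambda_j/M\}.
\]
It does not depend on the model. Since $\sum_j\lambda_j\le M$, we have $d_n\le n$, and $d_n/n\to0$ by dominated convergence.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Under Assumptions~\ref{ass:min} and~\ref{ass:bdd}, let $n\ge1$, $\alpha\ge0$, $\delta\in(0,1)$ and $L=\log(e/\delta)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\MMD^2(\bP^\star,\pred)\le\epsilon_{n,\delta}^2:=\Delta^2+C\left(\frac{M}{n\delta L}+\frac{\Delta\sqrt M\,L^3(\sqrt{d_n}+\alpha)}{n}+\frac{M\alpha^2}{n^2}\right).
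\end{equation}
\end{theorem}

\begin{remark}
For $a,b\ge0$ we have $\sqrt{\Delta^2+2\Delta a+b}\le\Delta+a+\min\{\sqrt b,b/\Delta\}$. As $\Delta\le2\sqrt M$, it follows that
\begin{equation}\label{eq:unsq}
\epsilon_{n,\delta}\le\Delta+C_{\delta,\alpha}\left(\frac{\sqrt{Md_n}}n+\min\Big\{\sqrt{\frac Mn},\frac M{n\Delta}\Big\}\right).
\end{equation}
For fixed $\delta$ and $\alpha$, the remainder is never of larger order than in \eqref{eq:old}, and it is $o(n^{-1/2})$ for every fixed problem with $\Delta>0$. When $\delta$ is very small relative to $1/\sqrt n$, \eqref{eq:old} can be the better bound. Both radii are deterministic, so the smaller one may always be used.
\end{remark}

On the event \eqref{eq:main} the DGP belongs to $\mathcal B_{\epsilon_{n,\delta}}$. This yields a certificate for the decision problem.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $\epsilon\ge\epsilon_{n,\delta}$. With probability at least $1-\delta$, every decision $x$ satisfies $\bE_{\bP^\star}[f_x(\xi)]\le\sup_{\bP\in\mathcal B_\epsilon}\bE_\bP[f_x(\xi)]$.
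\end{corollary}

The remainder in Corollary~3.9 of \citet{DOD25} improves in the same way.

\begin{corollary}[Huber contamination]\label{cor:huber}
In the setting of Theorem~\ref{thm:main}, let $\bP^\star=(1-\eta)\bP_{\theta_0}+\eta\bP'$ with $\theta_0\in\Theta$, $\eta\in(0,1]$ and $\bP'$ arbitrary. With probability at least $1-\delta$,
\[
\MMD(\bP_{\theta_0},\pred)\le4\eta\sqrt M+C_{\delta,\alpha}\sqrt M\left(\frac{\sqrt{d_n}}n+\min\Big\{\frac1{\sqrt n},\frac1{n\eta}\Big\}\right).
\]
\end{corollary}

\paragraph{Idea of the proof.}
The excess squared MMD of the predictive equals $A-V$, where $A$ is the mean excess of a posterior draw and $V$ is the posterior variance of its embedding. Suppose $A-V$ is large. Then $V<A$, which forces a certain convex function, determined by the model, to be almost affine over most of the posterior. In addition, the sampling error of the data must be large along the slope of that affine function. The slope depends on the data and ranges over an arbitrary set, so a union bound is not available. Lemma~\ref{lem:gauss} shows that, for Gaussian data, a direction that is stable in this sense has the same tail as a fixed direction, up to a constant factor. The term $\sqrt{d_n}/n$ is the cost of Gaussian approximation.

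\subsection{Optimality of the Guarantee}

The next result shows that the two main terms of \eqref{eq:main} reflect the behaviour of the predictive itself.

\begin{proposition}\label{prop:lower}
Let $\alpha=0$ and let $k(\xi,\xi')=\ip{\xi}{\xi'}$ on a Euclidean unit ball, so that $M=1$. In each case below there are a dimension, a DGP and a finite model with the stated properties.
\begin{enumerate}
\item[(a)] Given $\delta\le1/324$ and $1/(\delta\sqrt n)\le\Delta\le1/4$, we have $d_n\le1$ and, with probability greater than $\delta$,
\[
\MMD^2(\bP^\star,\pred)\ge\Delta^2+\frac1{162\,n\delta L}.
\]
\item[(b)] Given $n\ge100$, an integer $d$ with $12\log n\le d\le n$, and $0<\Delta\le1/4$, we have $d_n\le d$ and, with probability at least $0.9$,
\[
\MMD^2(\bP^\star,\pred)\ge\Delta^2+\frac{\Delta\sqrt d}{24\,n}.
\]
\item[(c)] Given $n\ge324^2$, we have $d_n\le1$, $\Delta=1/8$ and, with probability greater than $1/324$,
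\[
\bE_*[\MMD(\bP^\star,\bP_{\theta_k(\bQ)})]\ge\Delta+\frac1{2\sqrt n}.
\]
\end{enumerate}
\end{proposition}

For $d_n\le1$ and $\alpha=0$ the whole remainder in \eqref{eq:main} is of order $M/(n\delta L)$, so part (a) matches it up to an absolute constant. Part (b) matches the second term at fixed confidence. Taking $d=n$ shows that a uniform improvement on $n^{-1/2}$ must involve some quantity such as $d_n$. Part (c) shows that no argument passing through the first inequality of \eqref{eq:old} can give Theorem~\ref{thm:main}.

\section{Examples}

For any orthogonal projection $P$ of rank $m$ on $\cH_k$, the variational characterisation of eigenvalues gives
\begin{equation}\label{eq:dn}
d_n\le m+\frac nM\sum_{j>m}\lambda_j\le m+\frac nM\,\bE\|(I-P)\phi(\xi)\|^2.
\end{equation}
In the examples, $\delta$, $\alpha$ and $\Delta>0$ are fixed and the model is arbitrary.

\subsection{The Gaussian Kernel}

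After rescaling, a Gaussian kernel with fixed bandwidth is $k(\xi,\xi')=e^{-|\xi-\xi'|^2/2}$. Its features are $e^{-|\xi|^2/2}\xi^a/\sqrt{a!}$, indexed by multi-indices $a$. The squares of those of degree above $\ell$ sum to
\[
\Pr\big(\mathrm{Poisson}(|\xi|^2)>\ell\big)\le(1+c)^{-\ell}e^{c|\xi|^2}\qquad\text{for every }c>0.
\]
If $\bE e^{c|\xi|^2}<\infty$ for some $c>0$, take $\ell$ of order $\log n$ and $m=\binom{\ell+D}{D}$ in \eqref{eq:dn}. Then $d_n=O(\log^Dn)$ and
\[
\epsilon_{n,\delta}=\Delta+O\big((\log n)^{D/2}/n\big).
\]
If only $\bE e^{c|\xi|}<\infty$, then $|\xi|=O(\log n)$ outside an event of probability $1/n$. Taking $\ell$ of order $\log^2n$ gives the remainder $O((\log n)^D/n)$. These two cases include all the DGPs in the Newsvendor and Portfolio experiments of \citet{DOD25}.

\subsection{Polynomial Eigenvalue Decay}

If $\lambda_j=O(j^{-\beta})$ with $\beta>1$, then \eqref{eq:dn} gives $d_n=O(n^{1/\beta})$. Hence $\epsilon_{n,\delta}=\Delta+O(n^{-1+1/(2\beta)})$. If $\Sigma$ has finite rank, as for a DGP with finite support, the remainder is $O(1/n)$.

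\section{Conclusion}

Under misspecification, the radius that RoBAS needs exceeds $\Delta$ by much less than $n^{-1/2}$ in the examples above, and by $o(n^{-1/2})$ in every fixed problem. The excess is controlled by the effective dimension of the kernel and by the confidence level, whatever the geometry of the model.

The result has limits. Our absolute constant is large, and $\Delta$ is unknown in practice, as it is in \eqref{eq:old}. The theorem therefore describes the covering radius and is not a numerical rule for choosing it. We do not claim that the factor $L^3$ is optimal. Finally, the lower bound in terms of $d_n$ is a worst case over kernels and DGPs, proved for $d\ge12\log n$, and particular kernels may allow a smaller term.

\newpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}

Appendix~\ref{app:main} proves Theorem~\ref{thm:main} from three lemmas. Appendix~\ref{app:huber} treats contamination, and Appendix~\ref{app:lower} proves the lower bounds.

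\section{Proofs of Theoretical Results}\label{app:proofs}

Replacing $k$ by $k/M$, we assume $M=1$. The letter $C$ denotes absolute constants that may change from line to line. For a random vector, $\|U\|_p=(\bE\|U\|^p)^{1/p}$. We write $\cW_p$ for the $p$-Wasserstein distance, $\varphi$ for the standard normal density and $\tail$ for its upper tail. The standard bounds on Mills' ratio give, for $s\ge2$ and $0\le h\le1$,
\begin{equation}\label{eq:mills}
e^{-s^2}\le\tail(s)\le\tfrac12e^{-s^2/2},\qquad e^{h(s-h)}\le\tail(s-h)/\tail(s)\le e^{h(s+1)}.
\end{equation}
McDiarmid's inequality, the variational formula for entropy, and the Gaussian logarithmic Sobolev and isoperimetric inequalities can be found in \citet{BLM13}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We centre all embeddings at $\mu^\star=\mu_{\bP^\star}$. With $\bQ$ as in \eqref{eq:post}, put
\[
X_i=\phi(\xi_i)-\mu^\star,\qquad S=\frac1n\sum_iX_i,\qquad W_0=\sum_iw_iX_i,\qquad W=\mu_\bQ-\mu^\star.
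\]
Let $K=\{\mu_{\bP_\theta}-\mu^\star:\theta\in\Theta\}$ and fix $u\in K$ with $\|u\|=\Delta\le2$. The vector $T=\mu_{\bP_{\theta_k(\bQ)}}-\mu^\star$ is a point of $K$ nearest to $W$. Set
\[
\bar T=\bE_*T,\qquad A=\bE_*\|T\|^2-\Delta^2,\qquad V=\bE_*\|T-\bar T\|^2,
\]
so that $\MMD^2(\bP^\star,\pred)-\Delta^2=\|\bar T\|^2-\Delta^2=A-V$.

We have $\|W-W_0\|\le2\omega$ and $\bE\omega^2\le(\alpha+1)^2/n^2$. The Dirichlet covariance formula gives $\bE_*\|W_0-S\|^2=\sum_i\|X_i-S\|^2/(n(n+1))\le1/n$. Also $\|T\|\le\|u-W\|+\|W\|\le\Delta+2\|W\|$. Therefore
\begin{equation}\label{eq:slow}
(\bE_*\|W-S\|^2)^{1/2}\le r:=\frac3{\sqrt n}+\frac{2\alpha}n,\qquad \|\bar T\|\le\Delta+2\|S\|+2r.
\end{equation}

Define two convex functions on $\cH_k$, of which only the second depends on the data:
\[
F(x)=\sup_{v\in K}\{2\ip vx-\|v\|^2\},\qquad R(x)=F(x)-2\ip{\bar T}x+\bE_*\|T\|^2.
\]
Taking $v=T$ and averaging, or taking $v=u$, we get
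\begin{equation}\label{eq:Rlow}
R(x)\ge0,\qquad R(x)\ge A-\ip{v_0}x,\quad\text{where }v_0=2(\bar T-u).
\end{equation}
The supremum defining $F(x)$ may be restricted to points at least as close to $x$ as $u$ is, and these satisfy $\|v\|\le\Delta+2\|x\|$. Consequently,
\begin{equation}\label{eq:lip}
\text{if }\|\bar T\|\le2\Delta,\text{ then $R$ is $18\Delta$-Lipschitz on }\{\|x\|\le3\Delta\}.
\end{equation}

The first lemma shows that $R$ is small on most of the posterior when $V$ is small.

\begin{lemma}\label{lem:flat}
Let $n\ge2$ and fix the data. There is an affine function $W_1$ of $W_0$, with $\|W_1-W_0\|\le8\alpha/n$, such that for every $x>0$ the probability $\pi=\Pr_*(R(W_1)\ge16r\sqrt V+x)$ satisfies
\[
\pi\log\Big(1+\frac1{2\pi}\Big)\le\frac{512\,V}{nx^2}.
\]
\end{lemma}

\begin{proof}
The supremum defining $F(W)$ is attained at $T$. Hence $2(T-\bar T)$ is a subgradient of $R$ at $W$, and
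\[
\bE_*R(W)=2\bE_*\ip{T-\bar T}{W-S}\le2r\sqrt V.
\]
By three applications of Markov's inequality, we can fix a value of $(\omega,\tilde\bQ)$ for which
\[
\omega\le4\alpha/n,\qquad \bE_wR(W)\le8r\sqrt V,\qquad \bE_w\|T-\bar T\|^2\le4V.
\]
Let $W_1$ be $W$ with this value inserted. In the rest of the proof only $w$ is random.

Write $w_i=|z_i|^2/|z|^2$, where $z=(z_1,\dots,z_n)$ is standard Gaussian in $(\bR^2)^n$. The derivative of $W_0$ in a direction $h$ is $2\sum_i\ip{z_i}{h_i}(X_i-W_0)/|z|^2$. Its norm is at most $4|h|/|z|$, because $\|X_i-W_0\|\le2$. The function $f(z)=R(W_1)$ is bounded, and it is locally Lipschitz away from the origin. Where it is differentiable, the subgradient inequality gives $|\nabla f|\le8\|T-\bar T\|/|z|$. Now $|z|$ is independent of $w$ and $\bE|z|^{-2}=1/(2n-2)\le1/n$. Thus $\bE|\nabla f|^2\le256V/n$.

Put $m=16r\sqrt V$, so that $\Pr(f>m)\le1/2$, and let $g=(f-m)_+$. The logarithmic Sobolev inequality gives $\mathrm{Ent}(g^2)\le2\bE|\nabla g|^2\le512V/n$. We may assume $\pi>0$. The function $\psi=\mathbf 1_{\{f>m\}}+\mathbf 1_{\{f\ge m+x\}}/(2\pi)$ has mean at most one, so
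\[
\mathrm{Ent}(g^2)\ge\bE[g^2\log\psi]\ge x^2\pi\log(1+1/(2\pi)).\qedhere
\]
\end{proof}

The second lemma is the central step. For a convex function $H:\bR^d\to\bR$, let
\[
\cD(v,\kappa)=\{x:\ H(x')\ge H(x)+\ip v{x'-x}-\kappa\ \text{ for all }x'\}
\]
be the set on which $v$ is a $\kappa$-subgradient. It is a sublevel set of $H-\ip v\cdot$, so it is closed and convex. The proof uses added noise to split a Gaussian vector into independent parts, a device from randomised selective inference \citep{TT18,RY23}.

\begin{lemma}\label{lem:gauss}
Let $Y,Z$ be independent standard Gaussian vectors in $\bR^d$, let $s\ge40$, and let $\sigma\in[1-1/s,1]$. Let $E$ be the set of $y\in\bR^d$ for which there exist $v\in\bR^d$ and $a>0$ with
\[
\ip vy\ge s|v|+a\qquad\text{and}\qquad\Pr\Big(y+\sigma Z\notin\cD\big(v,\tfrac a{20s}\big)\Big)\le\tail(s-1).
\]
Then the closure of $E$ satisfies $\Pr(Y\in\bar E)\le C\tail(s)$, where $C$ does not depend on $d$ or $H$.
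\end{lemma}

\begin{proof}
\emph{A Gaussian pivot.} Put
\[
\beta=\frac{2(1+1/s)}\sigma\in[2,3],\qquad\varepsilon=\frac1{s(1+\beta^2)}\ge\frac1{10s},\qquad b=s-7.
\]
Let $U'=Y-\beta Z$ and $U=Y+\sigma Z/2+\varepsilon U'$. These vectors are independent, since $1-\sigma\beta/2+\varepsilon(1+\beta^2)=0$. Let $g$ be the subgradient of $H$ at $U$ of least norm. Let $\hat g=g/|g|$, or a fixed unit vector if $g=0$. Then
\[
\zeta=\ip{\hat g}{U'}\sim\cN(0,1+\beta^2).
\]

\emph{The pivot is large near $E$.} Condition on $Y=y$, where $|y-y_0|\le1$ for some $y_0\in E$. Let $v,a$ be as in the definition of $E$ for $y_0$, and note that $v\ne0$. Write
\[
\cD=\cD\big(v,\tfrac a{20s}\big),\qquad\nu=v/|v|,\qquad\ell=s-|y-y_0|,\qquad t=\ell-\beta\ip\nu Z.
\]
Then $\ip v{U'}\ge t|v|+a$. Call $Z$ \emph{good} if $t\ge0$ and $x_1:=y+\sigma Z/2+\varepsilon t\hat g$ lies in $\cD$. In that case, adding the subgradient inequalities at $U$ and at $x_1$ gives $\ip{g-v}{U-x_1}\ge-a/(20s)$. Since $U-x_1=\varepsilon(U'-t\hat g)$,
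\[
|g|(\zeta-t)=\ip g{U'-t\hat g}\ge\ip v{U'}-t|v|-\frac a{20s\varepsilon}\ge\frac a2.
\]
Hence $\zeta>t$ whenever $Z$ is good.

\emph{Goodness is likely under a tilted law.} By the Neyman--Pearson lemma, $\Pr(Z\in B)\le\tail(c)$ implies $\Pr(Z+h\in B)\le\tail(c-|h|)$. As $s-3\le\sigma(s-2)$, we obtain
\begin{equation}\label{eq:ball}
|x-y_0|\le s-3\quad\Longrightarrow\quad\Pr(x+\sigma Z\in\cD)\ge3/4\ \text{ and }\ x\in\cD.
\end{equation}
The last assertion holds because $\cD$ is convex and contains both points $x\pm\sigma Z$ with positive probability.

Now substitute $Z=Z_0-b\beta\nu$ with $Z_0$ standard Gaussian. Put $x=y-b(1+1/s)\nu$, so that $|x-y_0|\le s-5$. If $|\ip\nu{Z_0}|\le2$, then $t=\ell+b\beta^2-\beta\ip\nu{Z_0}$ lies in $[0,1/\varepsilon]$, and so $x+2\varepsilon t\hat g\in\cD$ by \eqref{eq:ball}. Moreover,
\[
x_1=\tfrac12(x+\sigma Z_0)+\tfrac12(x+2\varepsilon t\hat g).
\]
Thus $Z_0-b\beta\nu$ is good with probability at least $3/4-2\tail(2)\ge1/2$. A Gaussian change of measure gives
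\[
\bE[e^{b\zeta}\mid Y=y]\ge\bE[e^{bt}\mathbf 1_{\{Z\text{ good}\}}]=e^{b\ell+b^2\beta^2/2}\Pr(Z_0-b\beta\nu\text{ is good})\ge\tfrac12e^{b\ell+b^2\beta^2/2}.
\]
Take the supremum over $y_0$, integrate over $y$, and use $\bE e^{b\zeta}=e^{b^2(1+\beta^2)/2}$. This yields
\begin{equation}\label{eq:mgf}
\bE\big[e^{b(s-\dist(Y,E))}\mathbf 1_{\{\dist(Y,E)<1\}}\big]\le2e^{b^2/2}.
\end{equation}

\emph{Isoperimetry.} Let $h=27/b\le1$, and suppose that $\Pr(Y\in\bar E)\ge\tail(s-h)$. The Gaussian isoperimetric inequality gives $\Pr(\dist(Y,E)\le x)\ge\tail(s-h-x)$ for all $x\ge0$. So $\dist(Y,E)$ is stochastically smaller than $(s-h-N)_+$ with $N\sim\cN(0,1)$. The left side of \eqref{eq:mgf} is then at least
\[
\int_{s-h-1}^{s-h}e^{b(h+x)}\varphi(x)\,dx=e^{27+b^2/2}\int_{6-h}^{7-h}\varphi(x)\,dx\ge e^{27}\varphi(7)\,e^{b^2/2}>2e^{b^2/2},
\]
a contradiction. Hence $\Pr(Y\in\bar E)<\tail(s-h)\le C\tail(s)$ by \eqref{eq:mills}.
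\end{proof}

The third lemma reduces our problem to the Gaussian one. Its method is borrowed: we use the interpolation of \citet{OV00}, Stein kernels as in \citet{LNP15}, the exchangeable-pair expansion of \citet{Bon20}, and Bessel's inequality and spectral truncation as in \citet{FSWW26}. For fixed $p$, part (ii) follows from Proposition~3.1 of the last paper. We give a proof because we need constants that grow polynomially in $p$.

\begin{lemma}\label{lem:coupling}
Let $p\ge2$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $\Sigma$ with $\lambda_j\ge16p^2/n$. Put $\Gamma=\Pi\Sigma/n$, and let $G\sim\cN(0,\Gamma)$ be independent of the data. With $\rho_0=C(p^{5/2}\sqrt{d_n}+p^4)/n$,
\begin{enumerate}
\item[(i)] $\big\|\cW_p\big(\mathrm{Law}(W_0\mid\xi_{1:n}),\,\cN(\Pi S,\Gamma)\big)\big\|_p\le\rho_0$;
\item[(ii)] $\cW_p\big(\mathrm{Law}(\Pi S+G/\sqrt p),\,\cN(0,(1+1/p)\Gamma)\big)\le\rho_0$.
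\end{enumerate}
\end{lemma}

\begin{proof}
We use the Rosenthal inequality for independent random vectors in a Hilbert space \citep[Theorem~4.1]{Pin94}:
\begin{equation}\label{eq:ros}
\Big\|\sum_i(Y_i-\bE Y_i)\Big\|_p\le C\sqrt p\Big(\sum_i\bE\|Y_i\|^2\Big)^{1/2}+Cp\Big(\sum_i\bE\|Y_i\|^p\Big)^{1/p}.
\end{equation}

\emph{Normalisation and truncation.} Write $w_i=g_i/(n\bar g)$, where the $g_i$ are independent standard exponentials with average $\bar g$. Note that $\|g_i\|_p\le p$. Let $W'=n^{-1}\sum_ig_iX_i=\bar gW_0$. By \eqref{eq:ros}, both $\|W'\|_{2p}$ and $\|1-\bar g\|_{2p}$ are at most $Cp^2/\sqrt n$. Since $W_0-W'=(1-\bar g)W'+(1-\bar g)^2W_0$ and $\|W_0\|\le2$, we get
\[
\|W_0-W'\|_p\le Cp^4/n.
\]
The discarded eigenvalues sum to at most $16p^2d_n/n$. Using $\|X_i\|\le2$ in \eqref{eq:ros},
\[
\|(I-\Pi)W'\|_p\le\frac Cn\Big(p^{3/2}\sqrt{d_n}+p^2(16p^2d_n)^{1/p}\Big)\le\frac{Cp^2(1+\sqrt{d_n})}n.
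\]
This proves the lemma if $\Pi=0$. Otherwise identify the range of $\Pi$ with $\bR^d$, where $1\le d\le d_n$. Put $x_i=\Pi X_i/n$ and $\tilde x_i=\Gamma^{-1/2}x_i$. Then
\[
|x_i|\le2/n,\qquad|\tilde x_i|\le1/(2p),\qquad\sum_i\bE[\tilde x_i\tilde x_i^\top]=I_d.
\]

\emph{Interpolation.} Let $U$ be a random vector in $\bR^d$ with all moments finite, and let $N$ be an independent standard Gaussian vector. Put $U_t=\sqrt{1-t}\,U+\sqrt t\,\Gamma^{1/2}N$. Suppose that random vectors $J_t$ satisfy
\begin{equation}\label{eq:stein}
\bE[Uf(U_t)]=\sqrt{1-t}\;\bE[J_tf(U_t)]\qquad\text{for all }f\in C_c^\infty(\bR^d).
\end{equation}
Differentiating $\bE f(U_t)$ shows that the laws of $U_t$ solve the continuity equation with velocity $\frac12\bE[t^{-1/2}\Gamma^{1/2}N-J_t\mid U_t]$. The $\cW_p$-length of such a curve is at most the time integral of the $L^p$ norm of its velocity \citep[Theorem~8.3.1]{AGS08}. Hence
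\begin{equation}\label{eq:interp}
\cW_p(\mathrm{Law}(U_{t_0}),\cN(0,\Gamma))\le\frac12\int_{t_0}^1\|J_t-t^{-1/2}\Gamma^{1/2}N\|_p\,dt.
\end{equation}

\emph{Proof of (i).} Condition on the data and take $U=\Pi W'-\Pi S=\sum_i(g_i-1)x_i$. The identity $\bE[(g_i-1)h(g_i)]=\bE[g_ih'(g_i)]$ and Gaussian integration by parts give \eqref{eq:stein} with $J_t=t^{-1/2}\sum_ig_ix_i\ip{\tilde x_i}N$. Apply \eqref{eq:interp} with $t_0=0$ and take the $L^p$ norm over the data. The result is at most
\[
\Big\|\sum_ig_ix_i\ip{\tilde x_i}N-\Gamma^{1/2}N\Big\|_p.
\]
Given $N$, the summands are independent and their means add up to $\Gamma^{1/2}N$. By \eqref{eq:ros}, applied given $N$, this norm is at most
\[
\frac{C\sqrt p}n\|N\|_p+\frac{Cp^{5/2}}n\Big(\sum_i\bE|\tilde x_i|^p\Big)^{1/p}\le\frac{Cp^{5/2}\sqrt d}n.
\]
Adding the normalisation and truncation errors proves (i).

\emph{Proof of (ii).} Take $U=\sum_ix_i$ and $t\ge t_0=1/(p+1)$. Let $x_i'$ be independent copies of the $x_i$, and define
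\[
D_i=x_i'-x_i,\qquad h_i=\sqrt{\frac{1-t}t}\,\Gamma^{-1/2}D_i,\qquad\Lambda_i=e^{\ip{h_i}N-|h_i|^2/2}.
\]
Then $|D_i|\le2/n$ and $|h_i|\le p^{-1/2}$. Shifting $N$ by $h_i$, and then exchanging $x_i$ with $x_i'$, gives
\[
\bE[D_i\Lambda_if(U_t)]=\bE[D_if(U_t+\sqrt{1-t}\,D_i)]=-\bE[D_if(U_t)]=\bE[x_if(U_t)].
\]
So \eqref{eq:stein} holds with $J_t=\sum_iD_i(\Lambda_i-1)/(2\sqrt{1-t})$.

Expand $\Lambda_i-1=\sum_{m\ge1}\ip{h_i^{\otimes m}}{\mathsf H_m(N)}/m!$ in Hermite tensors. For a symmetric tensor $B$ we have $\bE\ip B{\mathsf H_m(N)}^2=m!\|B\|^2$, with the Hilbert--Schmidt norm. By Gaussian hypercontractivity, the $L^p$ norm of a scalar or vector chaos of order $m$ is at most $p^{m/2}$ times its $L^2$ norm. In particular, the $L^p$ norm of $\Lambda_i-1$ over $N$ is at most $C\sqrt p\,|h_i|$. Now apply \eqref{eq:ros} given $N$, followed by Minkowski's inequality. Since $|\Gamma^{-1/2}D_i|\le1$ and $\sum_i\bE|\Gamma^{-1/2}D_i|^2=2d$, we obtain
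\[
\|J_t-\bE[J_t\mid N]\|_p\le\frac{Cp^{3/2}\sqrt d}{n\sqrt t}.
\]

The first-order term of $\bE[J_t\mid N]$ is exactly $t^{-1/2}\Gamma^{1/2}N$. The coordinates of $h_1$ are orthogonal in $L^2$, each with second moment $2(1-t)/(nt)$. For $m\ge2$, Bessel's inequality therefore gives
\[
\big\|n\bE[D_1\otimes h_1^{\otimes m}]\big\|^2\le\frac{2n(1-t)}t\,\bE\big[|D_1|^2|h_1|^{2m-2}\big]\le\frac{16(1-t)^2\,d\,p^{2-m}}{n^2t^2}.
\]
So the term of order $m$ in $\bE[J_t\mid N]$ has $L^p$ norm at most $2p\sqrt d/(nt\sqrt{m!})$. Summing over $m\ge2$ and integrating, we bound the right side of \eqref{eq:interp} by $C(p^{3/2}+p\log(p+1))\sqrt d/n$. Finally, $U_{t_0}/\sqrt{1-t_0}$ has the law of $\Pi S+G/\sqrt p$, and $1/(1-t_0)=1+1/p$. This proves (ii).
\end{proof}

With the three lemmas in hand, we turn to the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $n=1$ is trivial because $\|\bar T\|\le2$ and $\delta L\le1$. Let $n\ge2$ and $s\ge41$, and put $q=\tail(s)$ and $p=s^2$. By \eqref{eq:mills}, $e^{-p}\le q$. For a large absolute constant $C_1$, set
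\[
B=C_1\Big(\frac1{nqs^2}+\frac{s^6\Delta(\sqrt{d_n}+\alpha)}n+\frac{\alpha^2}{n^2}\Big).
\]
We will show that $\Pr(A-V>B)\le C_0q$ for an absolute constant $C_0$. The theorem follows by choosing $q=\delta/C_0$, with $C_0$ enlarged so that $s\ge41$. Indeed, \eqref{eq:mills} then shows that $s^2$ and $L$ agree up to absolute factors.

\emph{Step 1: reductions.} Take $\Pi,\Gamma,\rho_0$ from Lemma~\ref{lem:coupling} and put $\rho=e^2\rho_0$. Then $\rho\le C(s^5\sqrt{d_n}+s^8)/n\le Cs^8/\sqrt n$. Let $\Omega$ be the event that
\[
\|S\|\le2s/\sqrt n\qquad\text{and}\qquad\cW_p\big(\mathrm{Law}(W_0\mid\xi_{1:n}),\cN(\Pi S,\Gamma)\big)\le e\rho_0.
\]
McDiarmid's inequality gives $\Pr(\|S\|>(1+\sqrt{2p})/\sqrt n)\le e^{-p}$. Together with Lemma~\ref{lem:coupling}(i) and Markov's inequality, this shows that $\Pr(\Omega^c)\le2q$. It remains to bound the probability of $\Omega'=\Omega\cap\{A-V>B\}$.

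Let $\Delta_0=4s/\sqrt n+4r+\rho$. On $\Omega$, \eqref{eq:slow} gives $\|\bar T\|\le\Delta+\Delta_0$. If $\Delta<\Delta_0$, then $\|\bar T\|^2\le C(s^{16}/n+\alpha^2/n^2)\le B$, because $s^{18}q$ is bounded. In that case $\Omega'$ is empty. We therefore assume $\Delta\ge\Delta_0$. In Steps 2 and 3 we fix data in $\Omega'$, so that
\[
\|\bar T\|\le2\Delta,\qquad V<A,\qquad A>B.
\]

\emph{Step 2: $R$ is small under a Gaussian law.} Define $R^+(x)=\sup_{\|z\|\le\rho}R(x+z)$. Couple $W_0$ with $G\sim\cN(0,\Gamma)$ so that $\|W_0-\Pi S-G\|_p\le e\rho_0$, and note that $\|G\|_p\le\sqrt{p/n}$. Outside an event of probability $2q$, we have $\|W_0-\Pi S-G\|\le\rho$ and $\|G\|\le es/\sqrt n$. Then $W_1$ and all the points $\Pi S+G+z$ with $\|z\|\le\rho$ have norm at most $3\Delta$. By \eqref{eq:lip},
\[
R^+(\Pi S+G)\le R(W_1)+\kappa_0,\qquad\kappa_0=18\Delta(2\rho+8\alpha/n).
\]
Since $\alpha/n\le\Delta\le2$, we have $s^2r^2+s\kappa_0\le CB/C_1$. For large $C_1$, it follows that
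\[
16r\sqrt V+\kappa_0\le A/(80s).
\]

We apply Lemma~\ref{lem:flat} twice, using $V/(nA^2)\le1/(nB)\le qs^2/C_1$. For $x=A/4$, its right side is at most $qs^2/2\le q\log(1+1/(2q))$. The left side is increasing in $\pi$, so $\pi\le q$. For $x=A/(80s)$, we get $\pi\log(3/2)\le Cs^4q/C_1$, so $\pi\le s^4q$. Altogether,
\begin{equation}\label{eq:two}
\Pr\nolimits_G\Big(R^+(\Pi S+G)\ge\frac A2\Big)\le3q,\qquad\Pr\nolimits_G\Big(R^+(\Pi S+G)\ge\frac A{40s}\Big)\le3s^4q.
\end{equation}
By \eqref{eq:Rlow}, $R^+(x)\ge A-\ip{v_0}x+\rho\|v_0\|$. Also $3q\le\tail(s-2/s)$ by \eqref{eq:mills}. The first bound in \eqref{eq:two} thus forces
\begin{equation}\label{eq:half}
\ip{v_0}{\Pi S}-\rho\|v_0\|\ge A/2+(s-2/s)\|\Gamma^{1/2}v_0\|.
\end{equation}
This is impossible if $\Pi=0$. So we may identify the range of $\Pi$ with $\bR^d$ for some $d\ge1$.

\emph{Step 3: the data lie near a fixed exceptional set.} Put
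\[
\Gamma_1=(1+1/p)\Gamma,\qquad H(y)=F(\Gamma_1^{1/2}y)-2\ip u{\Gamma_1^{1/2}y},\qquad s'=s-\frac3s,\qquad\sigma=\sqrt{\frac{p-1}{p+1}}.
\]
Then $s'\ge40$ and $1-1/s'\le\sigma\le1$. Let $E$ be the set of Lemma~\ref{lem:gauss} for $H$, $s'$ and $\sigma$, and define the closed set
\[
\mathcal O=\{x\in\bR^d:\ y\in\bar E\text{ whenever }|\Gamma_1^{1/2}y-x|\le\rho\}.
\]
None of these objects depends on the data.

Write $G=G_1/\sqrt p+\sqrt{1-1/p}\,G_2$ with $G_1,G_2$ independent copies of $G$, and let $x=\Pi S+G_1/\sqrt p$. By symmetry, \eqref{eq:two} and Markov's inequality, with probability at least $1/4$ over $G_1$ we have both
\begin{equation}\label{eq:G1}
\ip{v_0}{G_1}\ge0\qquad\text{and}\qquad\Pr\nolimits_{G_2}\Big(R^+\big(x+\sqrt{1-1/p}\,G_2\big)\ge\frac A{40s}\Big)\le12s^4q.
\end{equation}

We claim that \eqref{eq:G1} implies $x\in\mathcal O$. Let $|\Gamma_1^{1/2}y-x|\le\rho$, and take $v=\Gamma_1^{1/2}\Pi v_0$ and $a=A/2$. Since $(s-2/s)/\sqrt{1+1/p}\ge s'$, \eqref{eq:half} gives
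\[
\ip vy\ge\ip{v_0}{\Pi S}-\rho\|v_0\|\ge a+s'|v|.
\]
Next, $H(y')-\ip v{y'}=R(\Gamma_1^{1/2}y')-\bE_*\|T\|^2$ for all $y'$, and $R\ge0$. Hence $y'\in\cD(v,a/(20s'))$ whenever $R(\Gamma_1^{1/2}y')\le A/(40s)$. The vector $\sigma\Gamma_1^{1/2}Z$ has the law of $\sqrt{1-1/p}\,G_2$. So \eqref{eq:G1} and \eqref{eq:mills} give
\[
\Pr\big(y+\sigma Z\notin\cD(v,a/(20s'))\big)\le12s^4q\le e^{s-1}q\le\tail(s'-1).
\]
Thus $y\in E$, which proves the claim.

\emph{Step 4: conclusion.} Integrating Step 3 over the data gives $\Pr(\Omega')\le4\Pr(\Pi S+G_1/\sqrt p\in\mathcal O)$. By Lemma~\ref{lem:coupling}(ii), we can couple $\Pi S+G_1/\sqrt p$ with $\Gamma_1^{1/2}Y$, where $Y$ is standard Gaussian, so that they are within distance $\rho$ with probability at least $1-q$. Lemma~\ref{lem:gauss} and \eqref{eq:mills} now give
\[
\Pr(\Omega')\le4\big(\Pr(Y\in\bar E)+q\big)\le C\tail(s')+4q\le Cq.\qedhere
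\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:huber}}\label{app:huber}

\begin{proof}
We have $\Delta\le\MMD(\bP^\star,\bP_{\theta_0})=\eta\,\MMD(\bP',\bP_{\theta_0})\le2\eta$. The right side of \eqref{eq:main} increases with $\Delta$, so we may replace $\Delta$ by $2\eta$ there, and hence in \eqref{eq:unsq}. Adding $\MMD(\bP_{\theta_0},\bP^\star)\le2\eta$ by the triangle inequality gives the result.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

For the linear kernel, the embedding of a distribution is its mean. All our models consist of Dirac measures. Dirichlet weights are uniform spacings, so for $1\le j\le n$ and $0<x<1$,
\begin{equation}\label{eq:beta}
\Pr(w_1+\dots+w_j\le x)=\Pr(\Bin(n-1,x)\ge j).
\end{equation}

\begin{proof}[Proof of (a) and (c)]
Let $n^{-1/2}\le\delta\le1/324$ and $\beta=(nL)^{-1/2}$. Let $\bP^\star$ be uniform on $\{(0,0),(1,0)\}$, so that $d_n\le1$. For $b>0$ and $\gamma\ge0$ to be chosen, the model consists of the Dirac measures at
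\[
(\tfrac12-b,\gamma)\qquad\text{and}\qquad(\tfrac12+b+2\beta,\gamma).
\]
Then $\Delta^2=b^2+\gamma^2$. The first point is selected when $\bQ$ gives $(1,0)$ mass less than $\frac12+\beta$, and ties have probability zero. Let $\pi$ be the posterior probability of selecting it.

Let $N\sim\Bin(n,\frac12)$ count the observations equal to $(1,0)$, and let $m$ be the largest integer with $\Pr(N\ge m)>\delta$. Hoeffding's inequality gives $1\le m\le2n/3$. Hence $\Pr(N=m)\le3\Pr(N=m+1)$, and so $\Pr(N\ge m)\le4\delta$. The likelihood ratio of $\Bin(n,\frac12+\beta)$ to $\Bin(n,\frac12)$ is at most $e^{2\beta(2N-n)}$. Its moment of order $L$ is therefore at most $e^{2n\beta^2L^2}=e^{2L}$. On the event $\{N\ge m\}$, \eqref{eq:beta} and H\"older's inequality yield
\[
\pi\le\Pr(\Bin(n,\tfrac12+\beta)\ge m)\le e^2(4\delta)^{1-1/L}\le4e^3\delta\le81\delta.
\]

For (a), take $b=\beta/(324\delta)\in[\beta,\Delta/324]$ and $\gamma=\sqrt{\Delta^2-b^2}$. On $\{N\ge m\}$, the first coordinate of $\bar T$ is
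\[
b+2\beta-2\pi(b+\beta)\ge b+2\beta-4\pi b\ge b+\beta.
\]
Thus $\|\bar T\|^2-\Delta^2\ge2b\beta=1/(162n\delta L)$.

For (c), take $\delta=1/324$, $b=1/8$ and $\gamma=0$. Then $L<9$, and $\pi\le1/4$ on $\{N\ge m\}$. On that event, $\bE_*\|T\|=\Delta+2\beta(1-\pi)\ge\Delta+1/(2\sqrt n)$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $J=n^4$, and let $e_0,\dots,e_J$ be the standard basis of $\bR^{J+1}$. Let $\bP^\star$ put mass $d/(nJ)$ on each of $e_1,\dots,e_J$ and the remaining mass at the origin. Then $d_n\le n\tr\Sigma\le d$. Put $a=\Delta\sqrt d/(12n)$ and $\gamma=\sqrt{\Delta^2+a}$, and note that $\gamma^2\le\Delta/3$. Let $K$ consist of $u=\Delta e_0$ and the vectors
\[
v_I=\gamma\Big(\frac1{\sqrt{2d}}\sum_{j\in I}e_j+\sqrt{1-\frac{|I|}{2d}}\;e_0\Big),\qquad I\subseteq\{1,\dots,J\},\quad|I|\le2d.
\]
The model consists of the Dirac measures at the points of $\mu^\star+K$, which lie in the unit ball. Each $v_I$ has norm $\gamma$, so the misspecification level is $\Delta$.

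By Chebyshev's inequality, the number of non-zero observations lies in $[d/2,2d]$ with probability at least $1-4/d\ge0.9$. Fix such data, and let $O$ be the set of $j$ for which $e_j$ was observed. Consider two posterior events: every $w_i$ exceeds $1/J$, and the non-zero observations have total weight above $d/(8n)$. The first fails with probability at most $n^2/J=n^{-2}$. By \eqref{eq:beta} and Chernoff's bound, the second fails with probability at most $(e/4)^{d/2}\le e^{-d/6}\le n^{-2}$.

Suppose both events hold. Then $\ip W{e_j}$ is positive for $j\in O$, negative for every other $j\ge1$, and zero for $j=0$. So $v_O$ is strictly closer to $W$ than every other $v_I$. It is also strictly closer than $u$, since $\ip uW=0$ and
\[
2\ip{v_O}W\ge\frac{2\gamma}{\sqrt{2d}}\Big(\frac d{8n}-\frac{2d^2}{nJ}\Big)\ge\frac{\Delta\sqrt d}{8\sqrt2\,n}>a=\|v_O\|^2-\|u\|^2.
\]
Hence $\Pr_*(T=v_O)\ge1-2n^{-2}$, and so $\|\bar T\|\ge\gamma(1-4n^{-2})$. We conclude that
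\[
\|\bar T\|^2-\Delta^2\ge a-\frac{8\gamma^2}{n^2}\ge\frac a2=\frac{\Delta\sqrt d}{24n}.\qedhere
\]
\end{proof}

\end{document}
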